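# A Short Proof of the Excess Risk Bounds for Locally Strongly Convex Population Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the excess risk bounds of Yi, Wang and Ma (2022) for population risks that are strongly convex only near their local minima. The bounds have order $\tilde{\mathcal O}(1/n)$ for convex losses. For strict saddle problems with small $d/n$, the statistical error has order $\tilde{\mathcal O}(1/\sqrt n)$, or $\tilde{\mathcal O}(1/n)$ in the absence of spurious empirical minima. The original proof matches empirical minima with population minima and then shows that each is algorithmically stable. Neither step is needed. We compare the algorithm's output directly with a population minimum, along a segment in the convex case and along a gradient flow in the non-convex case. The resulting inequalities imply the original excess risk bounds with their stated constants, and they depend more favorably on the optimization error.

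## 1 Introduction

A learning algorithm only sees the empirical risk, but it is judged by its excess population risk. Fast rates for the latter usually rest on a global curvature condition. Yi, Wang and Ma (2022), hereafter YWM, showed that curvature near the population minima is enough, for any algorithm that approaches an empirical local minimum. Their main result is a pair of excess risk bounds: Theorem 3 of their paper for convex losses, and Theorem 5 for non-convex losses.

Their proof is built around empirical minima. In the non-convex case, it first constructs one near each population minimum, and bounds its generalization error through the stability of an auxiliary projected gradient method. It then excludes all other empirical minima, using a decomposition of the small-gradient region due to Mei et al. (2018). A further argument handles the fact that the minimum chosen by the algorithm depends on the data.

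We work at the population minima instead. These points do not depend on the sample, so the empirical gradient there has variance $\mathcal O(1/n)$. A Taylor expansion carries this estimate to the algorithm's output. Its second-order term is at most half of the quantity being estimated, and can be absorbed. For non-convex problems, we find the point of expansion by running the population gradient flow from the output.

The gains over the original proof are the following.

- For convex problems, the excess risk bound follows from one deterministic lemma and concentration at a single point. It is linear in the optimization error, where the original has a square root.
- For non-convex problems, we never count or match empirical minima. One of the two failure probabilities in the original bound disappears.
- No excess risk bound uses stability, a second sample, or a result on the empirical landscape. We also recover the accompanying Theorem 2 (for $d\ge2$) and Theorem 4 of YWM.

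## 2 Preliminaries

### 2.1 Notations and Assumptions

The setting is that of YWM. The parameter set $\mathcal W\subset\mathbb R^d$ is convex and compact, with non-empty interior and diameter at most $D$. The loss satisfies $0\le f\le M$. For an i.i.d. sample $S=(z_1,\dots,z_n)$, write

$$R(w)=\mathbb E f(w,z),\qquad R_S(w)=\frac1n\sum_{i=1}^n f(w,z_i),\qquad \Delta=R_S-R .$$

Let $w^*$ and $w_S^*$ be global minimizers of $R$ and $R_S$, with values $R^*$ and $R_S^*$. The output of the algorithm is $w_t\in\mathcal W$, and expectations cover both the sample and the algorithm. Norms are Euclidean or spectral, and $\sigma_{\min}$ denotes the least eigenvalue.

**Assumption 1 (Smoothness).** For every $z$, the maps $f(\cdot,z)$, $\nabla f(\cdot,z)$ and $\nabla^2f(\cdot,z)$ are Lipschitz on $\mathcal W$, with positive constants $L_0$, $L_1$ and $L_2$.

This assumption is in force throughout. It gives $\|\nabla f\|\le L_0$ and $\|\nabla^2f\|\le L_1$.

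### 2.2 Concentration at a Fixed Point

For non-random $w$, independence gives

$$\mathbb E\Delta(w)=0,\qquad \mathbb E\Delta(w)^2\le\frac{M^2}{4n},\qquad \mathbb E\|\nabla\Delta(w)\|^2\le\frac{L_0^2}{n}.\tag{1}$$

We also use Hoeffding's inequality. If $Y_1,\dots,Y_n$ are independent and centered, with $\|Y_i\|\le b$, then for $s>0$

$$\mathbb P\Big(\Big\|\frac1n\sum_iY_i\Big\|\ge s\Big)\le 2m\exp\Big(-\frac{ns^2}{2b^2}\Big).\tag{2}$$

Here $m=1$ for Euclidean vectors (Pinelis, 1994, Theorem 3.5), and $m=d$ for symmetric $d\times d$ matrices (Mackey et al., 2014, Corollary 4.2). The inequality applies to $\nabla\Delta(w)$ with $b=2L_0$, and to $\nabla^2\Delta(w)$ with $b=2L_1$.

## 3 Excess Risk under Convex Problems

This section uses the following condition.

**Assumption 2 (Convexity and Local Curvature).** Every $f(\cdot,z)$ is convex, and $\nabla^2R(w^*)\succeq\lambda I$ for some $\lambda>0$.

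The point $w^*$ may lie on the boundary of $\mathcal W$. We denote the optimization error by $\epsilon=\mathbb E[R_S(w_t)-R_S^*]$.

### 3.1 Localization under Convex Problems

Put $\kappa=36L_2^2/\lambda^3$, and define

$$B=\Big\{w\in\mathcal W:\|w-w^*\|\le\frac{\lambda}{4L_2}\Big\},\qquad E=\Big\{\|\nabla^2\Delta(w^*)\|\le\frac\lambda8\Big\},$$

$$X(w)=2\big(R_S(w)-R_S^*\big)+\frac6\lambda\|\nabla\Delta(w^*)\|^2 .$$

The quantity $X(w)$ controls both the position of $w$ and its excess risk.

**Lemma 1.** *On $E$, every $w\in\mathcal W$ with $\kappa X(w)<1$ lies in $B$ and satisfies*

$$R(w)-R^*\le\min\{X(w),\,3L_0^2/\lambda\}.$$

The proof is in Appendix A.1. By (1), $\mathbb EX(w_t)\le2\epsilon+6L_0^2/(n\lambda)$. Let $A=E\cap\{\kappa X(w_t)<1\}$. Markov's inequality and (2) give

$$\mathbb P(A^c)\le\pi:=\min\Big\{1,\ \frac{72L_2^2\epsilon}{\lambda^3}+\frac{216L_0^2L_2^2}{n\lambda^4}+2d\exp\Big(-\frac{n\lambda^2}{512L_1^2}\Big)\Big\}.\tag{3}$$

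### 3.2 Excess Risk under Convex Problems

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\mathbb E[R(w_t)-R^*]\le\min\Big\{2\epsilon,\frac{3L_0^2}{\lambda}\Big\}+\frac{6L_0^2}{n\lambda}+L_0D\pi .$$

Stability plays no part in this theorem, but it follows from the same lemma. Let $S'$ be $S$ with $z_1$ replaced by an independent copy, and let $w_t'$ be the output on $S'$.

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\mathbb E\sup_z|f(w_t,z)-f(w_t',z)|\le4L_0\sqrt{\epsilon/\lambda}+\frac{4L_0^2}{n\lambda}+2L_0D\pi .$$

Both statements are proved in Appendix A.2.

**Comparison.** Theorems 2 and 3 of YWM bound the stability by $Y$ and the excess risk by $\epsilon+Y$, where

$$Y=4\sqrt2L_0\sqrt{\frac\epsilon\lambda}+\frac{8L_0^2}{n\lambda}+L_0D\left[\frac{16\sqrt2L_2\sqrt\epsilon}{\lambda^{3/2}}+\frac{512L_0^2L_2^2}{n\lambda^4}+\frac{128L_1^2}{n\lambda^2}\Big(5\sqrt{\log d}+\frac{4e\log d}{\sqrt n}\Big)^2\right].$$

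For $x>0$ and $a\ge1$ we have $\min\{1,x\}\le\sqrt x$ and $\min\{1,e^{a-x}\}\le a/x$. When $d\ge2$, taking $a=\log(2d)\le2\log d$ gives

$$2\pi\le\frac{12\sqrt2L_2\sqrt\epsilon}{\lambda^{3/2}}+\frac{432L_0^2L_2^2}{n\lambda^4}+\frac{2048L_1^2\log d}{n\lambda^2},$$

which is at most the bracket in $Y$. Also, $\min\{2\epsilon,3L_0^2/\lambda\}\le\sqrt6L_0\sqrt{\epsilon/\lambda}$. Hence both of our bounds are at most $Y$.

When $d=1$, the $L_1$ term of $Y$ vanishes. Appendix A.3 proves that the excess risk is still at most $Y$. We claim the comparison for stability only when $d\ge2$.

## 4 Excess Risk under Non-Convex Problems

Call a $C^2$ function $F$ on $\mathcal W$ *$(a,\mu)$-strict saddle* if $\|\nabla F\|>a$ on the boundary of $\mathcal W$, and

$$\|\nabla F(w)\|\le a\quad\Longrightarrow\quad|\sigma_{\min}(\nabla^2F(w))|\ge\mu .$$

We replace Assumption 2 by the following condition, which is Assumption 4 of YWM.

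**Assumption 3 (Strict Saddle).** $R$ is $(\alpha,\lambda)$-strict saddle for some $\alpha,\lambda>0$.

The boundary condition implies $\alpha<L_0$. YWM treat every local minimum as a stationary point. Accordingly, "local minimum" means an interior one, and $R$ is taken to have at least one. Its local minima form the compact set $\{\nabla R=0,\ \nabla^2R\succeq\lambda I\}$ and are isolated, so we may list them as $w_1^*,\dots,w_K^*$.

We suppose that, with probability at least $1-\delta$, the output $w=w_t$ satisfies

$$\|\nabla R_S(w)\|\le\zeta,\qquad\sigma_{\min}(\nabla^2R_S(w))>-\lambda/2,\tag{4}$$

where $\zeta\le\alpha/2$ is a fixed tolerance. This covers the hypothesis of YWM, who require $\zeta<\alpha^2/(2L_0)$.

### 4.1 Generalization Error under Non-Convex Problems

The argument has three steps, proved in Appendix B.1. The first is a standard covering bound. Set $r=\min\{\lambda/(8L_2),\alpha/(8L_1)\}$ and

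$$H=\Big\{\sup_{\mathcal W}\|\nabla\Delta\|\le\frac\alpha2,\ \ \sup_{\mathcal W}\|\nabla^2\Delta\|\le\frac\lambda2\Big\}.$$

**Lemma 2.** *On $H$, the function $R_S$ is $(\alpha/2,\lambda/2)$-strict saddle. Moreover,*

$$\mathbb P(H^c)\le\xi:=2\Big(\frac{3D}r\Big)^d\Big[\exp\Big(-\frac{n\alpha^2}{128L_0^2}\Big)+d\exp\Big(-\frac{n\lambda^2}{128L_1^2}\Big)\Big].$$

The second step finds a local minimum near any approximate second-order stationary point. We will apply it to both $R$ and $R_S$.

**Lemma 3.** *Let $F$ be $(a,\mu)$-strict saddle. If $\|\nabla F(w)\|\le a$ and $\sigma_{\min}(\nabla^2F(w))>-\mu$, then $F$ has a local minimum $v$ with*

$$\|w-v\|\le\frac{\|\nabla F(w)\|}\mu,\qquad F(w)-F(v)\le\frac{\|\nabla F(w)\|^2}{2\mu}.$$

The third step shows that the gradient noise matters only at $K$ fixed points. Let

$$g=\max_k\|\nabla\Delta(w_k^*)\|,\qquad Q=\frac{4\zeta^2+5g^2}\lambda .$$

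**Lemma 4.** *On $H$, for every $w$ satisfying (4) there is an index $k$ such that*

$$R(w)-R(w_k^*)\le Q,\qquad|\Delta(w)-\Delta(w_k^*)|\le Q .$$

It remains to take expectations. Let $G$ be the event that $R_S$ has no spurious local minimum, meaning that each of its local minima has value $R_S^*$. For $\delta'\ge0$, put

$$q=\frac{4\zeta^2}\lambda+\frac{5KL_0^2}{n\lambda},\qquad p=L_0D\delta+M\xi,\qquad\eta=\frac{L_0^2}{n\lambda}+M(\xi+\delta').$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $w_t$ satisfy (4) with probability at least $1-\delta$. Then*

$$\big|\mathbb E[R(w_t)-R_S(w_t)]\big|\le q+2p+M\sqrt{K/n}.\tag{5}$$

*If also $\mathbb P(G)\ge1-\delta'$, then*

$$\big|\mathbb E[R(w_t)-R_S(w_t)]\big|\le q+p+\eta.\tag{6}$$

### 4.2 Excess Risk under Non-Convex Problems

An algorithm may stop near a poor local minimum. To account for this, let $\hat w_t$ be a local minimum of $R_S$ nearest to $w_t$, or $w_S^*$ if no such point exists. As in YWM, the general bound contains the gap

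$$\Gamma=\mathbb E[R_S(\hat w_t)-R_S^*].$$

**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $w_t$ satisfy (4) with probability at least $1-\delta$. Then*

$$\mathbb E[R(w_t)-R^*]\le\Gamma+\frac{2L_0\zeta}\lambda+q+p+M\sqrt{K/n}.\tag{7}$$

*If also $\mathbb P(G)\ge1-\delta'$, then*

$$\mathbb E[R(w_t)-R^*]\le q+p+\eta.\tag{8}$$

Theorems 2 and 3 are proved together in Appendix B.2.

**Comparison.** Theorems 4 and 5 of YWM involve

$$\xi_{n,2}=\Big(\frac{3D}{r_0}\Big)^d\Big[2\exp\Big(-\frac{n\alpha^4}{128L_0^4}\Big)+4d\exp\Big(-\frac{n\lambda^2}{128L_1^2}\Big)\Big],\qquad r_0=\min\Big\{\frac\lambda{8L_2},\frac{\alpha^2}{16L_0L_1}\Big\}.$$

Since $2\zeta\le\alpha<L_0$, we have $r_0\le r$, $\xi\le\xi_{n,2}$ and $4\zeta^2\le2L_0\zeta$. These substitutions give the coefficients below. The term $\Gamma$, common to (7) and its counterpart, is omitted.

| Bound | $L_0\zeta/\lambda$ | $L_0D\delta$ | $M/\sqrt n$ | $L_0^2/(n\lambda)$ | $M\xi_{n,2}$ | $M\delta'$ |
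|---|---|---|---|---|---|---|
| (5) | 2 | 2 | $\sqrt K$ | $5K$ | 2 | 0 |
| YWM Theorem 4, first | 8 | 2 | $2K$ | $8K$ | 2 | 0 |
| (7) | 4 | 1 | $\sqrt K$ | $5K$ | 1 | 0 |
| YWM Theorem 5, first | 4 | 1 | $2K$ | $8K$ | 2 | 0 |
| (6) and (8) | 2 | 1 | 0 | $5K+1$ | 2 | 1 |
| YWM Theorem 4, second | 8 | 2 | 0 | $8(K+4)$ | 6 | 6 |
| YWM Theorem 5, second | 4 | 1 | 0 | $8(K+4)$ | 8 | 8 |

Each bound of YWM also contains a positive multiple of a second failure probability $\xi_{n,1}=\tilde{\mathcal O}(K/n)$, which ours do not need. All four of their inequalities therefore follow.

## 5 Related Works

**Generalization.** The closest work is YWM, and we know of no other proof of its bounds. It builds on the stability method of Bousquet and Elisseeff (2002). Gonen and Shalev-Shwartz (2017) had applied that method to strict saddle problems. Their definition of a strict saddle assumes a nearby minimum, whereas Lemma 3 produces one. Our Proposition 1 uses the usual stability argument for strongly convex objectives (Shalev-Shwartz et al., 2009).

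**Landscape and Optimization.** Mei et al. (2018) used uniform convergence of gradients and Hessians to match the critical points of the two risks; see also Li et al. (2019). Lemma 2 keeps only the elementary first part of that approach, which also appears in Tzen et al. (2018) and in YWM. Bounding the distance to a minimum by the length of a gradient trajectory is a classical idea, going back to Łojasiewicz (1963) and Polyak (1963); see also Karimi et al. (2016). Lemma 3 is an instance of it.

**Excess Risk.** The passage from a ball to the whole domain in Lemma 1 is the convexity argument of Hjort and Pollard (1993, Lemma 2), a form of which YWM also use. Absorbing a small second-order error is standard in localization, for example in Zhang et al. (2017) and Xu and Zeevi (2020). The latter bound the error of approximate stationary points through gradients at the optimum, and are the nearest precedent for Lemma 4. Zekhnini et al. (2026) treat global minimizers of possibly non-smooth risks under local quadratic growth, with rates linear in $d$. Our contribution is the combination of absorption with the population gradient flow, which removes the need for both stability and the matching of minima.

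## 6 Conclusion

The excess risk bounds of YWM follow from expanding $R_S-R$ at the population minima. Convexity or a gradient flow places the output near such a minimum, and the curvature there absorbs the second-order error. The $1/n$ rate is then the variance of an average of gradients at a fixed point.

## Appendix A: Proofs in Section 3

### A.1 Proof of Lemma 1

Take $v\in B$, and put $s=\|v-w^*\|$ and $g=\|\nabla\Delta(w^*)\|$. Then $L_2s\le\lambda/4$, and $\langle\nabla R(w^*),v-w^*\rangle\ge0$ by optimality. Taylor's formula gives

$$R(v)-R^*\ge\frac{\lambda s^2}2-\frac{L_2s^3}6\ge\frac{11}{24}\lambda s^2.\tag{9}$$

The Hessian of $\Delta$ is $2L_2$-Lipschitz, and $gs\le3g^2/\lambda+\lambda s^2/12$. So on $E$,

$$|\Delta(v)-\Delta(w^*)|\le gs+\frac{\lambda s^2}{16}+\frac{L_2s^3}3\le\frac{3g^2}\lambda+\frac{11}{48}\lambda s^2\le\frac{3g^2}\lambda+\frac{R(v)-R^*}2.\tag{10}$$

Suppose that $v$ also lies on the segment $[w^*,w]$. Convexity gives

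$$R_S(v)-R_S(w^*)\le\max\{0,R_S(w)-R_S(w^*)\}\le R_S(w)-R_S^*.$$

Since $R=R_S-\Delta$, adding (10) and absorbing its last term yields

$$R(v)-R^*\le X(w)\qquad\text{for all }v\in B\cap[w^*,w].\tag{11}$$

If $w\notin B$, we can choose $v$ with $s=\lambda/(4L_2)$. Then (9) and (11) give $X(w)\ge11\lambda^3/(384L_2^2)>1/\kappa$, contrary to the hypothesis. Hence $w\in B$, and (11) applies with $v=w$.

Finally, (9) and $R(w)-R^*\le L_0\|w-w^*\|$ force $\|w-w^*\|\le3L_0/\lambda$. Thus $R(w)-R^*\le3L_0^2/\lambda$. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Use Lemma 1 on $A$, and $R(w_t)-R^*\le L_0D$ on $A^c$. By (3), the expected excess risk is at most $\min\{\mathbb EX(w_t),3L_0^2/\lambda\}+L_0D\pi$. Now insert $\mathbb EX(w_t)\le2\epsilon+6L_0^2/(n\lambda)$. ∎

*Proof of Proposition 1.* On $A$, Lemma 1 puts both $w_t$ and $w_S^*$ in $B$, because $X(w_S^*)\le X(w_t)$. Also $\nabla^2R_S\succeq(\lambda-\lambda/8-\lambda/4)I\succeq(\lambda/2)I$ on $B$. Therefore

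$$\frac\lambda4\|v-w_S^*\|^2\le R_S(v)-R_S^*\qquad(v\in B).\tag{12}$$

In particular, $\mathbb E[\|w_t-w_S^*\|\mathbf 1_A]\le2\sqrt{\epsilon/\lambda}$. The same statements hold for $S'$ on the corresponding event $A'$.

On $A\cap A'$, add (12) at $v=w_{S'}^*$ to its counterpart with the samples exchanged. Since $R_S-R_{S'}$ is $(2L_0/n)$-Lipschitz,

$$\frac\lambda2\|w_S^*-w_{S'}^*\|^2\le\frac{2L_0}n\|w_S^*-w_{S'}^*\|.$$

The triangle inequality now gives $\mathbb E\|w_t-w_t'\|\le4\sqrt{\epsilon/\lambda}+4L_0/(n\lambda)+2D\pi$. Multiply by $L_0$. ∎

### A.3 The Constants in Dimension One

For $d=1$ the event $E$ can be dropped. The function $(f'(\cdot,z)+L_0)/(2L_0)$ is continuous and non-decreasing with values in $[0,1]$, so it extends to a distribution function on $\mathbb R$. Given $S$, draw independent $T_i$ from the distributions associated with the $z_i$.

The $T_i$ are i.i.d. Let $\Phi$ be their distribution function and $\Phi_n$ the empirical one. On $\mathcal W$ we have $\Delta'=2L_0\,\mathbb E[\Phi_n-\Phi\mid S]$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(\|\Phi_n-\Phi\|_\infty^2>u)\le2e^{-2nu}$. By Jensen's inequality, $\bar g=\sup_{\mathcal W}|\Delta'|$ therefore satisfies

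$$\mathbb E\bar g^2\le4L_0^2\int_0^\infty\min\{1,2e^{-2nu}\}\,du=\frac{2(1+\log2)L_0^2}n.$$

Replace (10) by the following bound, which holds for every sample:

$$|\Delta(v)-\Delta(w^*)|\le\bar gs\le\frac{12\bar g^2}{11\lambda}+\frac{11}{48}\lambda s^2.$$

The second term of $X$ becomes $24\bar g^2/(11\lambda)$, whose mean is at most $8L_0^2/(n\lambda)$. Theorem 1 then holds with $8$ in place of $6$, with $288$ in place of $216$, and without the exponential term in $\pi$. This bound is at most $Y$. ∎

## Appendix B: Proofs in Section 4

### B.1 Proofs of Lemmas 2–4

*Proof of Lemma 2.* The first claim follows from the triangle inequality for gradients and Weyl's inequality for least eigenvalues.

The gradient of $R$ vanishes at $w_1^*$ and has norm above $\alpha$ on the boundary. Hence $\alpha<L_1D$, and so $r\le D$. By the usual volume bound, $\mathcal W$ has an $r$-net of at most $(1+2D/r)^d\le(3D/r)^d$ of its points.

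By (2) and a union bound, with probability at least $1-\xi$ we have $\|\nabla\Delta\|\le\alpha/4$ and $\|\nabla^2\Delta\|\le\lambda/4$ on the net. Passing to an arbitrary point of $\mathcal W$ adds at most $2L_1r\le\alpha/4$ and $2L_2r\le\lambda/4$, respectively. ∎

*Proof of Lemma 3.* By the strict saddle property, $w$ belongs to the compact set

$$U=\{x\in\mathcal W:\|\nabla F(x)\|\le a,\ \nabla^2F(x)\succeq\mu I\},$$

and $U$ is contained in the open set $V=\{x\in\operatorname{int}\mathcal W:\nabla^2F(x)\succ0\}$. Let $x(s)$ be the maximal solution in $V$ of $\dot x=-\nabla F(x)$ with $x(0)=w$. Along it,

$$\frac d{ds}\|\nabla F(x)\|^2=-2\langle\nabla F(x),\nabla^2F(x)\nabla F(x)\rangle\le0.\tag{13}$$

The gradient norm thus stays at most $a$, and the strict saddle property keeps $x(s)$ in $U$. Since $U$ is a compact subset of $V$, the solution exists for all $s\ge0$.

On $U$, the identity in (13) gives $\|\nabla F(x(s))\|\le e^{-\mu s}\|\nabla F(w)\|$. So the trajectory has length at most $\|\nabla F(w)\|/\mu$, and it converges to some $v\in U$ with $\nabla F(v)=0$. This point is a local minimum, and

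$$F(w)-F(v)=\int_0^\infty\|\nabla F(x(s))\|^2\,ds\le\frac{\|\nabla F(w)\|^2}{2\mu}.\qquad∎$$

*Proof of Lemma 4.* Put $u=\|\nabla R(w)\|$. On $H$, condition (4) gives $u\le\alpha$ and $\sigma_{\min}(\nabla^2R(w))>-\lambda$. Lemma 3 applied to $R$ provides an index $k$ with

$$\|w-w_k^*\|\le\frac u\lambda,\qquad R(w)-R(w_k^*)\le\frac{u^2}{2\lambda}.$$

On $H$, the map $\nabla\Delta$ is $(\lambda/2)$-Lipschitz on the convex set $\mathcal W$. Consequently,

$$u\le\zeta+\|\nabla\Delta(w)\|\le\zeta+g+\frac\lambda2\|w-w_k^*\|\le\zeta+g+\frac u2 .$$

Thus $u\le2(\zeta+g)$, and $R(w)-R(w_k^*)\le2(\zeta+g)^2/\lambda\le Q$. Taylor's formula also gives

$$|\Delta(w)-\Delta(w_k^*)|\le\frac{gu}\lambda+\frac{u^2}{4\lambda}\le\frac{\zeta^2+4\zeta g+3g^2}\lambda\le Q.\qquad∎$$

### B.2 Proofs of Theorems 2 and 3

Let $J$ be the event that $H$ holds and $w_t$ satisfies (4). If $Z$ is a difference of two values of $R$, or of two values of $R_S$, then $|Z|\le\min\{L_0D,M\}$. Hence

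$$\mathbb E[|Z|\mathbf 1_{J^c}]\le L_0D\delta+M\xi=p.\tag{14}$$

Put $T=|\Delta(w^*)|+\max_k|\Delta(w_k^*)|$. Bounding a maximum of squares by their sum and using (1), we get

$$\mathbb EQ\le q,\qquad\mathbb ET\le\frac{(1+\sqrt K)M}{2\sqrt n}\le M\sqrt{K/n}.$$

**The general case.** On $J$, Lemma 4 gives $|\Delta(w_t)-\Delta(w^*)|\le Q+T$. By (14), the event $J^c$ contributes at most $2p$ to the mean of the left side. Since $\mathbb E\Delta(w^*)=0$, this proves (5).

On $J$, Lemma 3 applied to $R_S$ gives $\|w_t-\hat w_t\|\le2\zeta/\lambda$. Therefore

$$\begin{aligned}R(w_t)-R^*&=R_S(w_t)-R_S(w^*)+\Delta(w^*)-\Delta(w_t)\\&\le\big(R_S(\hat w_t)-R_S^*\big)+\frac{2L_0\zeta}\lambda+Q+T .\end{aligned}$$

The last line is non-negative everywhere. Taking expectations, and using (14) on $J^c$, proves (7).

**No spurious local minima.** On $H\cap G$, Lemma 3 applied to $R_S$ gives

$$R_S(w)-R_S^*\le\frac{\|\nabla R_S(w)\|^2}\lambda\tag{15}$$

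whenever $\|\nabla R_S(w)\|\le\alpha/2$ and $\sigma_{\min}(\nabla^2R_S(w))>-\lambda/2$.

On $H$, each $w_k^*$ meets these conditions, and $\nabla R_S(w_k^*)=\nabla\Delta(w_k^*)$. Since $w_k^*$ is non-random, (1) and (15) yield

$$R(w_k^*)-\mathbb ER_S^*=\mathbb E[R_S(w_k^*)-R_S^*]\le\frac{L_0^2}{n\lambda}+M(\xi+\delta')=\eta .$$

Combining this with Lemma 4 and (14), we obtain

$$\mathbb ER(w_t)\le\max_kR(w_k^*)+q+p\le\mathbb ER_S^*+q+p+\eta .$$

On $J\cap G$, inequality (15) also applies at $w_t$, so

$$\mathbb ER_S(w_t)\le\mathbb ER_S^*+\frac{\zeta^2}\lambda+p+M\delta'\le\mathbb ER_S^*+q+p+\eta .$$

In the other direction, $\mathbb ER_S^*\le\mathbb ER_S(w^*)=R^*\le\mathbb ER(w_t)$ and $\mathbb ER_S^*\le\mathbb ER_S(w_t)$. The three numbers $R^*$, $\mathbb ER(w_t)$ and $\mathbb ER_S(w_t)$ therefore lie in one interval of length $q+p+\eta$. This proves both (6) and (8). ∎
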